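# How Much Randomness Does Finito Need? An Exact Threshold for Big Data Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Finito method minimizes large strongly convex sums quickly when its indices are drawn uniformly, and can diverge when they are not. We ask what fraction of the indices must be random if an adversary chooses the rest. For step length constant $\alpha\ge1$ the threshold is exactly $1-1/\alpha$, which is one half at the usual step. Above it, Finito and its proximal variant converge on big data problems at a rate per pass that is independent of the condition number, and we determine this rate to within a factor of two. Below it, the error can grow exponentially however much data there is.

## 1. Introduction

Incremental methods such as SAG (Schmidt et al., 2013) and Finito (Defazio et al., 2014) gain a constant factor in accuracy on every pass over a sum with sufficiently many terms. Their speed depends on the order in which the terms are visited. Defazio et al. proved their rate for independent uniform indices. They also reported that every deterministic order they tried failed, and that shortening the step by one or two orders of magnitude did not help.

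Many access schemes lie between these extremes. We may want to mix uniform draws with a greedy rule, or the availability of the data may change over time. The sampling probabilities are then unknown, and may depend on the iterates. Finito can be run unchanged, since its update contains no importance weights. Its analysis does not carry over, because the expected step is no longer a gradient step.

In this work we let an adversary choose some of the indices, and find how large a share Finito tolerates. The answer is $1/\alpha$, where $\alpha$ is the constant that divides the step length. At the recommended value $\alpha=2$, the adversary may control any share below one half, and can cause divergence with any share above one half.

The dependence on $\alpha$ is the opposite of what one might expect. Dividing the step by ten divides the tolerated share by ten. Doubling the recommended step makes any positive amount of randomness sufficient.

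The two halves of the result use different adversaries. The convergence bound allows one that sees the problem and the entire history. The divergent example uses independent indices whose distributions follow a periodic schedule fixed in advance. Adaptivity therefore does not move the threshold.

## 2. Algorithm

We minimize
$$F(x)=\frac1n\sum_{i=1}^n f_i(x)+\psi(x).$$
Each $f_i$ is $s$-strongly convex with an $L$-Lipschitz gradient, where $L>s>0$. The function $\psi$ is closed, proper and convex, and may be zero. We write $\kappa=L/s$. The *big data condition* with constant $\beta$ is $n\ge\beta\kappa$.

### 2.1 Additional notation

The minimizer is $w^*$, and $F^*=F(w^*)$. The method keeps a table of points $\phi_i$ with mean $\bar\phi$. Given $\alpha\ge1$, we set
$$\gamma=\frac1{\alpha s},\qquad b=1-\frac1\alpha,\qquad \lambda=\frac{\kappa-1}{\alpha}.$$

### 2.2 Finito with partly random indices

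Iteration $k$ is as follows.

> 1. Set $w^{(k)}=\operatorname{prox}_{\gamma\psi}\big(\bar\phi^{(k)}-\frac\gamma n\sum_i f_i'(\phi_i^{(k)})\big)$.
> 2. Receive an index $j_k$.
> 3. Replace $\phi_{j_k}$ by $w^{(k)}$, and store the gradient of $f_{j_k}$ there.

We call the access scheme **$p$-random** if
$$\Pr(j_k=j\mid j_0,\dots,j_{k-1})\ge p/n\qquad\text{for all }j\text{ and }k.$$
Equivalently, each index is uniform with probability $p$, and is otherwise chosen by an adversary. The method is not told which case occurred.

Our first result is a convergence rate.

**Theorem 1.** *Start all $\phi_i$ at a point $\phi^{(0)}$ where $F$ has a subgradient $F'(\phi^{(0)})$. Suppose that*
$$\Delta:=p\Big(1-\frac{\kappa-1}{\alpha n}\Big)-\Big(1-\frac1\alpha\Big)>0.$$
*Then under every $p$-random scheme,*
$$E\|w^{(k)}-w^*\|^2\le\frac{1}{\alpha\Delta s^2}\Big(1-\frac\Delta n\Big)^k\|F'(\phi^{(0)})\|^2 .$$
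*If $\alpha>1$, then also*
$$E[F(\bar\phi^{(k)})]-F^*\le\frac{1}{2(\alpha-1)\Delta s}\Big(1-\frac\Delta n\Big)^k\|F'(\phi^{(0)})\|^2 .$$

Whenever $p>b$, the big data condition with $\beta=2p/(\alpha(p-b))$ gives $\Delta\ge(p-b)/2$. For example, with $\alpha=2$ and $\beta=3$, the rate is $1-\frac1{8n}$ or better even if a quarter of the indices are adversarial.

Our second result is that the threshold $p=b$ cannot be lowered.

**Theorem 2.** *Let $\alpha>1$ and $0<p<1-1/\alpha$. There are constants $\kappa$, $\rho>1$ and $c>0$ such that, for all sufficiently large $n$, there exist*

- *a problem with $n$ terms, $L/s=\kappa$ and $\psi=0$, and a common starting point for the table,*
- *a $p$-random scheme whose indices are independent, with distributions periodic in $k$, and*
- *a positive integer $n'\le n$,*

*for which*
$$\Pr\big(\|w^{(\nu n')}-w^*\|\ge\rho^\nu\big)\ge(1-e^{-cn})^\nu\qquad(\nu=1,2,\dots).$$
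*In particular, $E\|w^{(\nu n')}-w^*\|$ grows exponentially in $\nu$.*

Since $\kappa$ does not depend on $n$, no big data condition prevents this. The growth occurs with probability close to one for exponentially many passes.

The same construction limits the rate above the threshold.

**Theorem 3.** *Let $\alpha>1$ and $0<p<1$. Suppose that constants $C$ and $\mu$ satisfy*
$$E\|w^{(k)}-w^*\|^2\le Cs^{-2}(1-\mu/n)^k\|F'(\phi^{(0)})\|^2$$
*for all $k$, all starting points, all $p$-random schemes, and all problems with $n$ sufficiently large in terms of $\kappa$. Then $\mu\le2(p-b)$.*

As $n/\kappa\to\infty$ we have $\Delta\to p-b$, so the exponent in Theorem 1 is within a factor of two of the best possible. Theorem 1 is proved in Section 5, and Theorems 2 and 3 in Section 6.

## 3. Why shorter steps need more randomness

Define
$$g_i(x)=\gamma f_i(x)-\frac{1-b}2\|x\|^2 .$$
This function is convex, and its gradient is $\lambda$-Lipschitz. When $\psi=0$, the update reads
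$$w=b\bar\phi-\frac1n\sum_i g_i'(\phi_i).\tag{1}$$

Suppose that outdated gradients of a small group of terms hold $w$ at unit distance from the solution. An adversary can avoid this group, so that its gradients are corrected at rate only $p$ per pass. Meanwhile the other table entries are overwritten by the displaced $w$, and the term $b\bar\phi$ feeds the displacement back at rate $b$. For a short time, the error grows at rate $b-p$. A shorter step means a larger $b$, and so stronger feedback.

This growth is transient. The work in Section 6 is to repeat it indefinitely, by moving the error into a fresh coordinate with almost no loss of length.

At $\alpha=1$ there is no feedback, and Theorem 1 asks only for $p>0$ and $n>\kappa-1$. The latter condition is necessary. If $f_1(x)=Lx^2/2$ and all other terms equal $sx^2/2$, then each visit to the first term multiplies $w$ by $-(\kappa-1)/n$.

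## 4. Proximal variant

Defazio et al. proposed the proximal update without a proof of convergence. Our argument covers it at no extra cost. The only property of $w$ that we use is that it minimizes the $1$-strongly convex model
$$B(x)=\gamma\psi(x)+\frac1n\sum_i\Big[\gamma f_i(\phi_i)+\gamma\langle f_i'(\phi_i),x-\phi_i\rangle+\tfrac12\|x-\phi_i\|^2\Big],$$
so that
$$B(x)\ge B(w)+\tfrac12\|x-w\|^2.\tag{2}$$

For uniform sampling, Theorem 1 gives $\Delta=\frac1\alpha\big(1-\frac{\kappa-1}n\big)$. Thus both variants converge linearly, for every $\alpha\ge1$, as soon as $\beta\ge1$. At $\alpha=\beta=2$ we obtain the rate $1-\frac1{4n}$. This is weaker than the rate $1-\frac1{2n}$ known for $\psi=0$, which our bound approaches as $\beta$ grows.

## 5. Convergence proof

Unmarked quantities refer to the current iteration, and a superscript $+$ refers to the next. Let
$$D_i(x)=g_i(x)-g_i(\phi_i)-\langle g_i'(\phi_i),x-\phi_i\rangle\ge0,\qquad G(x)=\frac1n\sum_iD_i(x),$$
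$$S(x)=\frac1n\sum_i\|x-\phi_i\|^2=\|x-\bar\phi\|^2+V,\qquad V=S(\bar\phi).$$
Substituting the definition of $g_i$ into the model gives
$$B(x)=\gamma F(x)-G(x)+\frac b2S(x).\tag{3}$$

We track two quantities,
$$T_1=\gamma F^*-B(w),\qquad T_2=\frac\gamma n\sum_i\big(F(\phi_i)-F^*\big)+\frac b2V .$$
The following two lemmas hold for every choice of the index $j$. In both, $d_j=w-\phi_j$.

**Lemma 1.**
$$n(T_1^+-T_1)\le-\Big(1-\frac\lambda n\Big)D_j(w)+\frac b2\Big(1+\frac bn\Big)\|d_j\|^2 .$$

*Proof.* The function $n(B^+-B)$ is affine. By (3), its value at $w$ is $D_j(w)-\frac b2\|d_j\|^2$, and its gradient is $e-bd_j$, where $e=g_j'(w)-g_j'(\phi_j)$. Adding $B^+-B$ to both sides of (2) and minimizing,
$$B^+(w^+)\ge B(w)+\frac1n\Big(D_j(w)-\frac b2\|d_j\|^2\Big)-\frac{\|e-bd_j\|^2}{2n^2}.$$
Since $g_j$ is convex with a $\lambda$-Lipschitz gradient, $\langle e,d_j\rangle\ge0$ and $\|e\|^2\le2\lambda D_j(w)$. Hence $\|e-bd_j\|^2\le2\lambda D_j(w)+b^2\|d_j\|^2$. ∎

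**Lemma 2.** *Let $H_j=B(\phi_j)-B(w)-\frac12\|d_j\|^2+G(\phi_j)$. Then $H_j\ge0$, and*
$$n(T_2^+-T_2)=G(w)-H_j-\frac12\Big(1+\frac bn\Big)\|d_j\|^2 .$$

*Proof.* Nonnegativity follows from (2). By (3),
$$\gamma F(w)-\gamma F(\phi_j)=G(w)-H_j-\tfrac12\|d_j\|^2-\tfrac b2\big(S(w)-S(\phi_j)\big).$$
The mean of the table moves by $d_j/n$, so
$$n(V^+-V)=S(w)-S(\phi_j)-\|d_j\|^2/n.$$
Add $b/2$ times the second equation to the first. ∎

### Main proof

Put $q=p(1-\lambda/n)=b+\Delta$. The assumption $\Delta>0$ implies that $\lambda<n$, that $\Delta\le q\le p$ and that $q<1$. Our Lyapunov function is
$$T=T_1+\theta T_2,\qquad\theta=\frac b{1-\Delta}\in[b,1).$$
This weight satisfies
$$\theta-b=\theta\Delta,\qquad q-\theta=\Delta(1-\theta),\qquad\theta-b+\theta b=\theta q.\tag{4}$$

**Theorem 4.** *Conditionally on the past, $E[T^+]\le(1-\Delta/n)\,T$.*

*Proof.* Lemmas 1 and 2 give
$$n(T^+-T)\le\theta G(w)-\Big[\Big(1-\frac\lambda n\Big)D_j(w)+\theta H_j+\frac{\theta-b}2\|d_j\|^2\Big].$$
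The first term does not depend on $j$, and the bracket is nonnegative for every $j$. Under a $p$-random scheme, the expectation of the bracket is therefore at least $p$ times its uniform average. Writing $\bar H=\frac1n\sum_iH_i$ and using (4),
$$\begin{aligned}
nE[T^+-T]&\le-(q-\theta)G(w)-p\theta\bar H-\frac{p(\theta-b)}2S(w)\\
&\le-\Delta\Big[(1-\theta)G(w)+\theta\bar H+\frac{\theta q}2S(w)\Big].
\end{aligned}$$

It remains to show that the last bracket is at least $T$. By (3) and $F^*\le F(w)$,
$$T_1\le G(w)-\tfrac b2S(w).$$
Averaging (3) over the table points, and using $\frac1n\sum_iS(\phi_i)=2V$,
$$T_1+T_2=\bar H+\tfrac12S(w)-\tfrac b2V\le\bar H+\tfrac12S(w).$$
Combine these two bounds with weights $1-\theta$ and $\theta$, and apply the last identity in (4). ∎

The term $T_1$ can be negative, so we must check that $T$ controls the error.

**Theorem 5.** *We have*
$$b\Delta\gamma\big(F(\bar\phi)-F^*\big)\le T\qquad\text{and}\qquad\|w-w^*\|^2\le\frac{2\alpha}\Delta T.$$

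*Proof.* The function $\gamma F$ is $(1-b)$-strongly convex, so
$$T_2\ge\gamma\big(F(\bar\phi)-F^*\big)+\tfrac12V\qquad\text{and}\qquad T_2\ge\tfrac{1-b}2S(w^*).\tag{5}$$
At the point $x=b\bar\phi+(1-b)w^*$ we have
$$\gamma F(x)\le b\gamma F(\bar\phi)+(1-b)\gamma F^*-\tfrac{b(1-b)^2}2\|\bar\phi-w^*\|^2,$$
$$S(x)=(1-b)^2\|\bar\phi-w^*\|^2+V.$$
The squared distances cancel in the bound $B(w)\le B(x)\le\gamma F(x)+\frac b2S(x)$. This leaves
$$T_1\ge-b\big[\gamma(F(\bar\phi)-F^*)+\tfrac12V\big]\ge-bT_2 .$$
Hence $T\ge(\theta-b)T_2\ge b\Delta T_2$, and the first claim follows from (5).

For the second claim, (2), (3) and (5) give
$$\tfrac12\|w-w^*\|^2\le T_1+\tfrac b2S(w^*)\le T_1+\tfrac b{1-b}T_2\le T+(\alpha-1)bT_2 .$$
The right side is at most $\big(1+\frac{\alpha-1}\Delta\big)T\le\frac\alpha\Delta T$. ∎

*Proof of Theorem 1.* Initially $V=0$ and $B(\phi^{(0)})=\gamma F(\phi^{(0)})$. Also $\gamma F'(\phi^{(0)})$ is a subgradient of $B$ at $\phi^{(0)}$. By strong convexity of $B$,
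$$T^{(0)}\le T_1^{(0)}+T_2^{(0)}=B(\phi^{(0)})-B(w^{(0)})\le\tfrac{\gamma^2}2\|F'(\phi^{(0)})\|^2 .$$
Now iterate Theorem 4 and apply Theorem 5. ∎

## 6. Lower bounds

Throughout this section $0<b<1$, $0<p<1$ and $\psi=0$. We take $s=1/\alpha$, so that $\gamma=1$. Fix a number $\omega$ with
$$\max(-p,\,b-1)<\omega<b-p .$$
We build a problem on which the error is multiplied by at least about $e^\omega$ per pass. We first do this for an idealized process. The Appendix shows that Finito can follow that process as closely as required.

### 6.1 The hard problem

Let $m$ be even. We use coordinates $(z_0,z_1,x_1,\dots,x_m)$, reading the subscripts of $z$ modulo $2$. Given positive slopes $\sigma_l$ and $\sigma_l'$, define
$$v_{al}=\sigma_lz_{a-1}+\sigma_l'z_a-x_a\qquad(1\le a\le m,\ 1\le l\le J).$$
We use two kinds of convex function:

- the *gates* $\frac A2\max(v_{al},0)^2$;
- the two *clamps* $\frac K2z_0^2$ and $\frac K2z_1^2$.

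Denote these functions collectively by $h_\chi$. The objective is
$$F=\tfrac{1-b}2\|\cdot\|^2+\sum_\chi h_\chi ,$$
with minimizer $0$. The family of gates and clamps is preserved by the *relabeling* that swaps $z_0$ with $z_1$ and renames $x_a$ as $x_{a-1}$, cyclically.

To split $F$ into $n$ terms, give each $\chi$ a group of $N=\lceil\varepsilon n\rceil$ terms with $g_j=\frac nNh_\chi$. The remaining terms are *plain*, with $g_j=0$. For fixed $\varepsilon$, a single value of $L$ serves for all $n$. By (1),
$$w=u+\sum_\chi y_\chi,\qquad u=b\bar\phi,\qquad y_\chi=-\frac1N\sum_{j\in\text{group }\chi}h_\chi'(\phi_j).$$

For a gate, $y_\chi=-M_{al}\nabla v_{al}$ for some *load* $M_{al}\ge0$. From now on $z_0$, $z_1$ and $x_a$ denote the coordinates of $w$. Writing $u_a$ for the $x_a$-coordinate of $u$, we have
$$x_a=u_a+\sum_lM_{al}.$$
The *state* $(z_0,z_1,u,M)$ determines $w$ and every $y_\chi$ linearly. Let $\mathcal C$ be the cone of states in which all $u_a$ and $M_{al}$ are nonnegative.

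Measure time $t$ in passes, and sample each term of group $\chi$ with probability $r_\chi(t)/n$. For small $\varepsilon$ and large $n$, the state approximately obeys
$$\dot u=bw-u,\qquad\dot y_\chi=-r_\chi(t)\big(h_\chi'(w)+y_\chi\big).\tag{6}$$
The groups make up only an $O(\varepsilon)$ fraction of the terms. So any bounded rates $r_\chi\ge p$ can be realized by a $p$-random scheme.

### 6.2 An amplifying stage

When $A$ and $K$ are large, system (6) can approximate the following two moves.

**Hold$(l,i)$.** Remove the load of gate $(1,l)$, which changes $w$ by $M_{1l}\nabla v_{1l}$. Set $z_i=0$. Then project $(z_{1-i},x_1)$ orthogonally onto the half-plane $v_{1l}\le0$. The new load is the increase in $x_1$ caused by the projection. This move corresponds to sampling one gate and one clamp intensively for a very short time.

**Rest.** Set $z_0=z_1=0$. For time $\tau$, let
$$\dot M_{al}=-pM_{al},\qquad\dot u_a=b\sum_lM_{al}-(1-b)u_a,$$
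while the two $z$-coordinates of $u$ decay at rate $1$. This move corresponds to taking every $r_\chi=p$.

Both moves are continuous maps from $\mathcal C$ to itself. A *stage* $\Psi$ is the sequence
$$\text{Hold}(1,1),\dots,\text{Hold}(J,1),\quad\text{Rest},\quad\text{Hold}(1,0),\dots,\text{Hold}(J,0).$$
Its action on $z_0$, $z_1$, $u_1$ and the loads $M_{1l}$ depends neither on the other variables nor on $m$.

**Lemma 3.** *There are $\tau\in(0,\frac12)$, $J$, slopes $\sigma_l,\sigma'_l$, and numbers $\rho>e^{\omega\tau}$ and $\delta>0$ with the following property. If a state in $\mathcal C$ has $z_0=1$, and $|z_1|$, $u_1$ and all $M_{1l}$ are at most $\delta$, then the stage ends with*
$$z_0=0,\qquad z_1>\rho,\qquad u_1<1,\qquad M_{1l}=0\ \text{ for all }l .$$

*Proof.* First suppose that $z_1$, $u_1$ and the $M_{1l}$ all start at zero.

*Loading.* Put $\vartheta=\frac{\pi}{2(J+1)}$ and $\sigma_l=\tan(l\vartheta)$. In the $(z_0,x_1)$-plane, the $l$th move projects the current point onto the ray at angle $l\vartheta$. This multiplies its length by $\cos\vartheta$ and creates a load in $(0,\vartheta]$. After $J$ moves the total load is $x_1=c_J$, where $c_J=\cos^{J+1}\vartheta$ tends to $1$ as $J\to\infty$.

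*Resting.* After the rest, the total load $y$ and the coordinate $u_1$ are
$$y=c_Je^{-p\tau},\qquad u_1=c_J\,b\int_0^\tau e^{-(1-b)(\tau-t)-pt}\,dt\in(0,\tfrac12).$$
Therefore
$$c_J^{-2}\,(y^2+2yu_1)=1+2(b-p)\tau+O(\tau^2).\tag{7}$$
The left side does not depend on $J$. Fix $\tau$ so small that it exceeds $e^{2\omega\tau}$.

*Unloading.* The slopes $\sigma_l'$ have played no part so far, so we may choose them now. Let $M_l\in(0,\vartheta]$ be the loads after the rest, and put $X_l=u_1+\sum_{l'>l}M_{l'}\in(0,2)$. Define $Y_0=0$ and $Y_l>Y_{l-1}$ by
$$Y_l(Y_l-Y_{l-1})=M_lX_l .$$
This says that the step from $(Y_{l-1},X_{l-1})$ to $(Y_l,X_l)$ is orthogonal to its endpoint. By Pythagoras' theorem,
$$Y_J^2+u_1^2=(y+u_1)^2-\sum_l\big[M_l^2+(Y_l-Y_{l-1})^2\big].$$
In particular $Y_J\le2$. Also $(Y_l-Y_{l-1})^2\le M_lX_l\le2\vartheta$, so the sum is at most $\vartheta+2\sqrt{2\vartheta}$. By (7), $Y_J>e^{\omega\tau}$ once $J$ is large. Choose $\eta\in(0,1)$ and $\rho$ with $\eta Y_J>\rho>e^{\omega\tau}$, and set $\sigma_l'=\eta X_l/Y_l$.

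Removing the $l$th load now moves $(z_1,x_1)$ from $(\eta Y_{l-1},X_{l-1})$ to $(\eta Y_l,X_l)$. At that point, with $z_0=0$, we have $v_{1l}=(\eta^2-1)X_l<0$. So the projection does nothing, and the load stays at zero. The stage ends with $z_1=\eta Y_J>\rho$.

The inequalities $v_{1l}<0$, $z_1>\rho$ and $u_1<1$ are strict. By continuity, they persist for starting values within some $\delta>0$. ∎

### 6.3 Repeating the stage

A stage carries the error from $z_0$ to $z_1$ and leaves a residue in $u_1$. Successive stages use $x_1,\dots,x_m$ in turn, so that each residue becomes negligible before its coordinate is needed again.

By our choice of $\omega$, the numbers $e^{-\tau}$, $e^{-p\tau}$ and $e^{-(1-b)\tau}$ are all less than $\rho$. Choose $\xi>1$, then $\delta'\in(0,\delta]$, and then an even $m$, so that
$$\xi e^{-(1-b)\tau}\delta+J\delta'<\rho\delta,\qquad\rho\delta\xi^{m-1}>1 .$$
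Let $\mathcal K\subset\mathcal C$ be the compact set of states satisfying
$$z_0=1,\qquad|z_1|\le\delta,\qquad u_a\le\delta\xi^{a-1},\qquad M_{al}\le\delta',$$
with both $z$-coordinates of $u$ in $[-\delta,\delta]$. Call a state *good* if $z_1>\rho$ and if it lies in $\mathcal K$ after division by $z_1$ and relabeling.

**Lemma 4.** *There is $\varepsilon_0>0$ such that every state of $\mathcal C$ within distance $\varepsilon_0$ of $\Psi(\mathcal K)$ is good.*

*Proof.* After a stage started in $\mathcal K$, Lemma 3 gives $z_0=0$, $z_1>\rho$ and $u_1<\rho\delta\xi^{m-1}$. All loads are at most $e^{-p\tau}\delta'<\rho\delta'$. The $z$-coordinates of $u$ have size at most $e^{-\tau}\delta<\rho\delta$. For $a\ge2$,
$$u_a\le e^{-(1-b)\tau}\delta\xi^{a-1}+J\delta'<\rho\delta\xi^{a-2}.$$
So after division and relabeling, every upper bound in the definition of $\mathcal K$ holds strictly. The claim follows because $\Psi(\mathcal K)$ is compact. ∎

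The next two lemmas transfer the stage to Finito. They are proved in the Appendix.

**Lemma 5.** *There are $A$, $K$, a time $\tau'\in(\tau,1)$ and piecewise constant rates $r_\chi\ge p$ on $[0,\tau']$ such that the time-$\tau'$ map of (6) is within $\varepsilon_0/2$ of $\Psi$ on $\mathcal K$. We may also require $\rho\ge e^{\omega\tau'}$ and $K\ge2+1/\delta$.*

Fix these choices, which determine $F$. Let $W_0$ be one plus the largest value of $\|w\|$ on the trajectories of (6) over $[0,\tau']$ that start in $\mathcal K$.

A *sampled stage* consists of $n'=\lceil\tau'n\rceil$ independent draws. At draw $k=0,\dots,n'-1$, each term of group $\chi$ has probability $r_\chi(k/n)/n$, and the plain terms share the remaining probability equally.

**Lemma 6.** *For each $W\ge W_0$ there are $\varepsilon,c>0$ such that the following holds for all large $n$. The sampled stage is $p$-random. If Finito starts it with its state in $\mathcal K$, and all table points have norm at most $W$ and nonnegative $x$-coordinates, then with probability at least $1-e^{-cn}$ it ends in a good state, and the table still has both properties.*

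*Proof of Theorems 2 and 3.* Start every $\phi_j$ at the point whose $z_0$-coordinate is $-1/(K-b)$ and whose other coordinates vanish. All loads are then zero, and $w$ has $z_0=1$ and no other nonzero coordinate. The state lies in $\mathcal K$, and the table points have norm at most $1\le W_0$.

Run sampled stages one after another, relabeling the groups after each. The resulting distributions have period $mn'$. The update (1) is positively homogeneous in the table. So after each successful stage we may divide the table by $z_1>\rho$, relabel, and apply Lemma 6 again. Provided the rescaled table stays bounded by $W$, this gives
$$\Pr\big(\|w^{(\nu n')}\|\ge\rho^\nu\big)\ge(1-e^{-cn})^\nu.\tag{8}$$

If $p<b$, choose $\omega>0$. Then $\rho>1$, so rescaling shrinks the table, and $W=W_0$ serves for every $\nu$. This proves Theorem 2.

For general $\omega$, fix $\nu$. By the proof of Lemma 6, the points written during a successful stage have norm at most $W_0$ on the scale of that stage. So $W=W_0\max(1,\rho^{-\nu})$ serves for $\nu$ stages. Now $\varepsilon$ and $\kappa$ depend on $\nu$, but $F$ and $\phi^{(0)}$ do not. Letting $n\to\infty$ in (8) and in the hypothesis of Theorem 3,
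$$e^{2\omega\tau'\nu}\le\rho^{2\nu}\le Cs^{-2}\|F'(\phi^{(0)})\|^2e^{-\mu\tau'\nu}.$$
This holds for every $\nu$, so $\mu\le-2\omega$. Finally let $\omega$ increase to $b-p$. ∎

## 7. Related work

The fast rates for Finito that we know of assume independent indices from a fixed distribution. Defazio et al. (2014) treat uniform sampling with $\alpha\ge2$. Mairal (2015) treats $\alpha=1$ under the name MISO, and Lin et al. (2015) give a proximal version of that case. Qian et al. (2019) extend the long-step analysis to minibatches, ill-conditioned problems and sums that are not strongly convex.

At $\alpha=1$ the model $B$ is a lower bound, and Lemma 1 is essentially the ascent argument used for MISO and SDCA (Shalev-Shwartz and Zhang, 2013). That argument adapts directly to $p$-random indices. The new part of Theorem 1 is the case $\alpha>1$, where the model is not a lower bound and the term $T_2$ is needed.

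The closest work on general access schemes is that of Latafat et al. (2022). They analyze proximal Finito assuming only a lower bound on each sampling probability, but with $\gamma$ of order $1/L$. Steps of that order are also used for cyclic, shuffled and delayed access (Mokhtari et al., 2018; Huang et al., 2021; Mishchenko et al., 2020). At best these guarantees give $O(n\kappa\log(1/\epsilon))$ steps for accuracy $\epsilon$. On big data problems with fixed $p>b$, Theorem 1 removes the factor $\kappa$. There is no conflict with Theorem 2, since such short steps correspond to $\alpha$ of order $\kappa$, whereas we fix $\alpha$ first.

Defazio (2015) compares access orders empirically. Woodworth and Srebro (2016) show that deterministic methods need on the order of $n\sqrt\kappa$ queries in high dimension, so a rate independent of $\kappa$ requires some randomness. We are not aware of an earlier result that identifies the amount Finito needs.

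Our sampling model is in the spirit of the semi-random sources of Santha and Vazirani (1986), and is the controller model used for random walks by Azar et al. (1996). The Hold move is a block step of Hildreth's (1957) dual method. Turning a vector by many small projections is a classical device, used for example by Kopecká and Paszkiewicz (2017). Lemma 6 is a fluid limit argument of the kind introduced by Kurtz (1970).

## 8. Conclusion

For big data problems with arbitrary condition number, the share of random indices that Finito needs is $1-1/\alpha$. This favors $\alpha=1$ when the sampling cannot be trusted. Our counterexample is piecewise quadratic and has a very large condition number, so quadratic or well-conditioned problems may tolerate more. We have not determined those thresholds, shown almost sure divergence, or closed the factor of two in the rate.

## Appendix

### A. Proof of Lemma 5

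System (6) has a globally Lipschitz vector field and preserves $\mathcal C$. We show that each move is an iterated limit of its flows, uniformly on bounded subsets of $\mathcal C$. The limits are taken in the order $R\to\infty$, $K\to\infty$, $A\to\infty$, where $R$ is a sampling rate. All the limiting maps are continuous, so the convergence passes to the composition of the $2J+1$ moves.

**Hold.** For time $R^{-1/2}$, give rate $R$ to gate $(1,l)$ and to the clamp on $z_i$, and rate $p$ to the other groups. Let $h$ be the sum of these two functions, let $Y$ be the sum of their vectors $y_\chi$, and put $o=w-Y$. Then
$$\dot Y=-R\big(h'(o+Y)+Y\big).$$
Let $Y^*=\operatorname{prox}_h(o(0))-o(0)$, which is the equilibrium when $o$ is frozen. Monotonicity of $h'$ gives
$$\|Y(t)-Y^*\|\le e^{-Rt}\|Y(0)-Y^*\|+\operatorname{Lip}(h')\sup_{t'\le t}\|o(t')-o(0)\|.$$
The equations for $u$ and the other $y_\chi$ do not involve $R$. By this bound and Gronwall's inequality, those variables move by $O(R^{-1/2})$. Hence $w(t)$ is within $O(e^{-Rt}+R^{-1/2})$ of $\operatorname{prox}_h(o(0))$. Each of the two fast vectors relaxes at rate $R$ toward $-h_\chi'(w)$, so its final value also converges to its equilibrium value.

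We compute this equilibrium. Let $\sigma$ and $\hat\sigma$ be the coefficients of $z_{1-i}$ and $z_i$ in $v_{1l}$, and mark the coordinates of $o(0)$ by $\circ$. Solving $M=A\max(v_{1l},0)$ gives
$$M=\frac{\max\big(\sigma z_{1-i}^\circ-x_1^\circ+\frac{\hat\sigma z_i^\circ}{1+K},\,0\big)}{\frac1A+1+\sigma^2+\frac{\hat\sigma^2}{1+K}},$$
$$z_i=\frac{z_i^\circ-\hat\sigma M}{1+K},\qquad z_{1-i}=z_{1-i}^\circ-\sigma M,\qquad x_1=x_1^\circ+M.$$
The vector $o(0)$ is a linear function of the state that does not involve $A$ or $K$. As $K\to\infty$ and then $A\to\infty$, these formulas converge to Hold$(l,i)$.

**Rest.** Give every group rate $p$ for time $\tau$. In the state variables, the equations for $u$ and $M$ do not involve $K$, and
$$\dot z_i=-pKz_i+\zeta_i,$$
where $\zeta_i$ is a Lipschitz function of the state that does not involve $K$. The term $-pKz_i$ can only reduce the norm of the state, so trajectories are bounded uniformly in $K$. It follows that
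$$|z_i(t)|\le|z_i(0)|e^{-pKt}+O(1/K).$$
Thus $z_i(\tau)\to0$ and $\int_0^\tau|z_i|\,dt\to0$. By Gronwall's inequality, $(u,M)$ converges to the solution of its equations with $z_0=z_1=0$. Along that solution $v_{al}=-x_a\le0$, so the equations are those of Rest, whatever the value of $A$.

We now choose $A$, then $K$, then $R$ sufficiently large. The total duration is $\tau'=\tau+2JR^{-1/2}$, which tends to $\tau$. Since $\rho>e^{\omega\tau}$, the two additional requirements can be met. ∎

### B. Proof of Lemma 6

Constants in $O(\cdot)$ may depend on $W$ and on everything fixed in Lemmas 3–5, but not on $\varepsilon$ or $n$. We take $n\ge\varepsilon^{-2}$.

The groups contain $O(\varepsilon n)$ terms and receive total probability $O(\varepsilon)$. So each plain term has probability at least $(1-O(\varepsilon))/n$, which exceeds $p/n$ for small $\varepsilon$. The scheme is therefore $p$-random, and each draw is within $O(\varepsilon)$ of uniform in total variation.

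If the table has nonnegative $x$-coordinates, then so does $w$, because $x_a=u_a+\sum_lM_{al}$. This property is thus preserved, and the state stays in $\mathcal C$.

Stop the process the first time $\|w\|>W_0$. Until then all table points have norm at most $W$, and each step changes the state by $O(1/(\varepsilon n))$. Conditionally on the past,
$$E[y_\chi^+-y_\chi]=-\frac{r_\chi(k/n)}n\big(h_\chi'(w)+y_\chi\big),\qquad E[u^+-u]=\frac{bw-u+O(\varepsilon)}n .$$
So the state follows the Euler scheme for (6) with step $1/n$, up to a cumulative bias of $O(\varepsilon)$ and a martingale.

The martingale has at most $n$ increments, each of size $O(1/(\varepsilon n))$. Apply the maximal form of the Azuma–Hoeffding inequality to each coordinate. For some $c=c(\varepsilon)>0$ and all large $n$, the norm of the martingale stays below $\varepsilon$ with probability at least $1-e^{-cn}$.

The vector field is Lipschitz in the state and switches at finitely many times, so the discretization error is $O(1/n)$. On the event above, the discrete Gronwall inequality keeps the state within $O(\varepsilon)$ of the solution of (6), up to and including the stopping time.

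Choose $\varepsilon$ so small that this deviation is less than $\varepsilon_0/2$ in the state and less than $1$ in $w$. By the definition of $W_0$, the process is then never stopped, so every point written to the table has norm at most $W_0$. By Lemma 5 the final state is within $\varepsilon_0$ of $\Psi(\mathcal K)$, and by Lemma 4 it is good. ∎
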